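\documentclass[journal,onecolumn,12pt]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\CZE}{\mathcal{C}_{\mathrm{ZE}}}

\begin{document}

\title{The Deterministic Broadcast Channel Without Typicality:\\ A Degree-Sorting Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-receiver deterministic broadcast channel (det-BC) with finite alphabets is a bipartite graph whose edges are the inputs and whose vertices are the outputs. Qiu, Chen, and Poor recently expressed its private-message capacity region in closed form through the two degree sequences of this graph. In this paper, we give a short, self-contained proof of their theorem that uses no entropy, types, typical sequences, or law of large numbers. We show that, for $0\le t\le1$, the largest value of $M_1^tM_2$ over zero-error codes with $M_1$ and $M_2$ messages equals the sum of the $t$-th powers of the degrees at receiver~2, up to a factor polylogarithmic in the number of inputs. The upper bound is a direct count. The lower bound comes from sorting one side of the graph by degree and labeling the other side at random. Since the power sum is multiplicative over channel uses, the two bounds meet as the blocklength grows, and together they force the rates of the constructed codes to converge to the curved parts of the boundary. The proof covers both the zero-error and the vanishing-error criteria, and it yields an exponential strong converse.
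\end{abstract}

\begin{IEEEkeywords}
Deterministic broadcast channel, bipartite graph, degree sequence, capacity region, zero-error coding, strong converse.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

In a broadcast channel \cite{cover72}, one input must carry separate messages to several receivers. The two-receiver deterministic broadcast channel (det-BC), where each output is a function of the input, isolates the conflict between the messages from the effect of noise. Gelfand \cite{gelfand} solved its best-known instance, the Blackwell channel. Marton \cite{marton} and Pinsker \cite{pinsker} then showed that the private-message capacity region of every det-BC is the union, over input distributions, of the regions
\begin{equation}
\label{eq:MP}
R_1\le H(Y),\qquad R_2\le H(Z),\qquad R_1+R_2\le H(Y,Z).
\end{equation}
The usual proof combines random binning of typical sequences with Fano's inequality; see \cite{cover98,egk}. The recent characterization of general broadcast channels by Salek and Smith \cite{salek} also reaches the deterministic case through Marton coding and \eqref{eq:MP}.

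On the combinatorial side, Fawzi and Ferm\'e \cite{fawzi} treated coding for a det-BC as the problem of partitioning a bipartite graph so that the quotient is as dense as possible, and approximated the optimal success probability within a constant factor. Qiu, Chen, and Poor \cite{qcp} used the graph to remove the union in \eqref{eq:MP}. Their main theorem describes the boundary of the capacity region by five explicit pieces that depend only on the degree sequences.

The proof in \cite{qcp} passes through type-induced subgraphs, a hypergeometric covering estimate, a converse for degraded channels, vertex splitting, and a piece-by-piece calculation of supporting lines. The shortest alternative we know is to prove the Marton--Pinsker theorem and then optimize \eqref{eq:MP} by Jensen's inequality (see Remark~\ref{rem:MP}). Both routes construct a code for a chosen input distribution, estimate sets of sequences by entropies, and optimize those entropies until they disappear from the answer.

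This paper works with the degrees throughout. Of the classical argument, only binning and time sharing remain. The proof has three parts:
\begin{itemize}
\item \textbf{A count replaces Fano's inequality and the entropy optimization.} An output $z$ of degree $d_z$ serves at most $\min\{M_1,d_z\}\le M_1^{1-t}d_z^t$ message pairs (Lemma~\ref{lem:upper}).
\item \textbf{Sorting replaces the input distribution and typicality.} Receiver~2 uses its $k$ outputs of largest degree. The harmonic series shows that some $k$ matches the count up to a polylogarithmic factor (Lemma~\ref{lem:lower}).
\item \textbf{The converse locates the codes.} We never calculate the individual rates of these codes. A code that is nearly optimal for the weight $t$ must also obey the converse at the weights $t\pm h$, and this determines both of its rates in the limit (Lemma~\ref{lem:ach}).
\end{itemize}

The theorem is that of \cite{qcp}, and the individual tools have precedents. The truncated-degree count and its relaxation by a parameter $t$ occur in the degraded-channel converse of \cite{qcp}, where the relaxation is applied type by type; counts of this kind and random partitions also underlie \cite{fawzi}. Our labeling step is the binning argument of \cite{cover98,qcp}, in the union-bound form familiar from domatic partitions \cite{feige}. Comparing a sorted list with a power sum at the price of a harmonic number is the device behind Ar{\i}kan's guessing inequality \cite{arikan}. Removing such a loss by passing to products is the tensor power trick \cite{tao}, and locating a maximizer by differentiating the optimal value is the standard envelope argument. Our contribution is the combination of these tools into matching single-use bounds, from which the theorem follows directly. None of the cited results is assumed.

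Section~\ref{sec:prelim} fixes the model and states the theorem. Section~\ref{sec:graph} proves the two single-use bounds, Section~\ref{sec:derivation} deduces the theorem from them, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Main Result}
\label{sec:prelim}

\subsection{Graph Model and Codes}

A det-BC $\cB$ consists of nonempty finite alphabets $\cX,\cY,\cZ$ and two maps $x\mapsto y(x)\in\cY$ and $x\mapsto z(x)\in\cZ$, which give the outputs at receivers~1 and~2. As in \cite{qcp}, we merge inputs that have the same pair of outputs and discard outputs that never occur; neither step affects coding. Then $\cX$ is the edge set of a simple bipartite graph on $\cY$ and $\cZ$ with no isolated vertices. We write $d_y$ and $d_z$ for the degrees, $[M]=\{1,\dots,M\}$, and measure rates in nats.

An $(n,M_1,M_2)$ \emph{code} consists of an encoder $[M_1]\times[M_2]\to\cX^n$ and decoders $f:\cY^n\to[M_1]$ and $g:\cZ^n\to[M_2]$. Its rates are $r_i=\frac1n\ln M_i$. A message pair $(i,j)$ is \emph{delivered} if $f$ and $g$ return $i$ and $j$ on the outputs of its codeword. The error probability $\varepsilon$ is the fraction of pairs that are not delivered. Codes with $\varepsilon=0$ correspond to the contractions onto $K_{M_1,M_2}$ studied in \cite{qcp}.

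A pair $(R_1,R_2)\in\mathbb{R}_{\ge0}^2$ is \emph{achievable} if there are codes, one for each $n$, with $\liminf r_i\ge R_i$ for $i=1,2$ and $\varepsilon\to0$. The capacity region $\cC(\cB)$ is the closure of the set of achievable pairs. Requiring $\varepsilon=0$ instead defines $\CZE(\cB)\subseteq\cC(\cB)$. By definition, both regions are closed downward in $\mathbb{R}_{\ge0}^2$. They are also convex, since codes of lengths $\lfloor\theta n\rfloor$ and $n-\lfloor\theta n\rfloor$ can be concatenated (time sharing).

\subsection{The Explicit Capacity Region}

For real $t$, put
\begin{equation}
c_Z(t)=\ln\sum_{z\in\cZ}d_z^t,\qquad c_Y(t)=\ln\sum_{y\in\cY}d_y^t .
\end{equation}
These functions are smooth, with $c_Z(0)=\ln|\cZ|$, $c_Y(0)=\ln|\cY|$, and $c_Z(1)=c_Y(1)=\ln|\cX|$.

\begin{definition}
\label{def:region}
For $t\in[0,1]$, let
\begin{equation}
\label{eq:arcs}
\gamma_Z(t)=\bigl(c_Z'(t),\;c_Z(t)-tc_Z'(t)\bigr),\qquad
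\gamma_Y(t)=\bigl(c_Y(t)-tc_Y'(t),\;c_Y'(t)\bigr).
\end{equation}
Let $\Gamma$ be the continuous path through the points
\begin{equation*}
A'=(0,\ln|\cZ|),\quad A=\gamma_Z(0),\quad B=\gamma_Z(1),\quad
C=\gamma_Y(1),\quad D=\gamma_Y(0),\quad D'=(\ln|\cY|,0)
\end{equation*}
that follows $\gamma_Z$ from $A$ to $B$, follows $\gamma_Y$ from $C$ to $D$, and is straight on $A'$--$A$, $B$--$C$, and $D$--$D'$. Any piece may reduce to a point. The region $\tilde{\cC}(\cB)$ consists of all $R\in\mathbb{R}_{\ge0}^2$ such that $R\le P$ coordinatewise for some $P\in\Gamma$.
\end{definition}

Since $c_Z'(t)=\sum_zd_z^t\ln d_z\big/\sum_zd_z^t$, the formulas \eqref{eq:arcs} are the parametric equations of \cite[Definition~1]{qcp}, and $\tilde{\cC}(\cB)$ is the region defined there. We also let $\cH(\cB)$ be the set of $R\in\mathbb{R}_{\ge0}^2$ that satisfy
\begin{equation}
\label{eq:halfplanes}
tR_1+R_2\le c_Z(t)\quad\text{and}\quad R_1+tR_2\le c_Y(t)\qquad\text{for all }t\in[0,1].
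\end{equation}

\begin{theorem}[Qiu, Chen, and Poor \cite{qcp}]
\label{thm:main}
For every det-BC $\cB$,
\begin{equation}
\cC(\cB)=\CZE(\cB)=\tilde{\cC}(\cB)=\cH(\cB).
\end{equation}
\end{theorem}

The equality $\cC(\cB)=\tilde{\cC}(\cB)$ is \cite[Theorem~1]{qcp}. The zero-error and half-plane forms are stated separately in that paper. We prove all of them together.

\begin{example}[Blackwell Channel]
Here the graph is a path with three edges, so $c_Y(t)=c_Z(t)=\ln(1+2^t)$. The capacity region is the set of nonnegative pairs for which both $tR_1+R_2$ and $R_1+tR_2$ are at most $\ln(1+2^t)$ for every $t\in[0,1]$.
\end{example}

\section{Two Bounds on a Bipartite Graph}
\label{sec:graph}

We first bound $M_1^tM_2$ from both sides for a single channel use, and then apply the bounds to product channels.

\subsection{A Single Channel Use}

\begin{lemma}[Counting]
\label{lem:upper}
For every $t\in[0,1]$, every $(1,M_1,M_2)$ code with error probability $\varepsilon$ satisfies
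\begin{equation}
(1-\varepsilon)\,M_1^tM_2\le\sum_{z\in\cZ}d_z^t .
\end{equation}
\end{lemma}

\begin{IEEEproof}
A delivered pair whose codeword is an edge $(y,z)$ equals $(f(y),g(z))$. For fixed $z$, the second coordinate is fixed, and the first takes at most $\min\{M_1,d_z\}$ values. Counting all delivered pairs gives
\begin{equation*}
(1-\varepsilon)M_1M_2\le\sum_z\min\{M_1,d_z\}\le M_1^{1-t}\sum_zd_z^t .
\end{equation*}
Divide by $M_1^{1-t}$.
\end{IEEEproof}

\begin{lemma}[Sorting and Labeling]
\label{lem:lower}
Let $L=1+\ln|\cX|$. For every $t\in[0,1]$, there is a zero-error $(1,M_1,M_2)$ code with
\begin{equation}
\label{eq:lower}
M_1^tM_2\ge\frac{1}{2L^2}\sum_{z\in\cZ}d_z^t .
\end{equation}
\end{lemma}

\begin{IEEEproof}
\textit{Sorting.} List $\cZ$ as $z_1,z_2,\dots$ with degrees $d_1\ge d_2\ge\cdots$, and choose $k$ to maximize $k\,d_k^t$. Then $d_j^t\le k\,d_k^t/j$ for every $j$. Since $|\cZ|\le|\cX|$,
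\begin{equation*}
\sum_jd_j^t\le k\,d_k^t\sum_{j=1}^{|\cZ|}\frac1j\le L\,k\,d_k^t .
\end{equation*}
Take $M_2=k$ and $M_1=\max\{1,\lfloor d_k/L\rfloor\}$. Then $M_1\ge d_k/(2L)$, so $M_1^tM_2\ge k\,d_k^t/(2L)$, and \eqref{eq:lower} follows.

\textit{Labeling.} We need a map $f:\cY\to[M_1]$ that takes every value on the neighborhood of each of $z_1,\dots,z_k$. If $M_1=1$, the constant map works. Otherwise $d_k/M_1\ge L$, and we choose the values $f(y)$ independently and uniformly. There are $M_1k\le k\,d_k\le|\cX|$ pairs $(i,j)\in[M_1]\times[k]$. For each pair, the probability that no neighbor of $z_j$ has label $i$ is at most
\begin{equation*}
(1-1/M_1)^{d_k}\le e^{-d_k/M_1}\le e^{-L}<1/|\cX| .
\end{equation*}
By the union bound, a suitable $f$ exists.

Fix such an $f$. Put $g(z_j)=j$ for $j\le k$, and define $g$ arbitrarily elsewhere. Encode $(i,j)$ by an edge $(y,z_j)$ with $f(y)=i$. Every pair is then delivered.
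\end{IEEEproof}

\subsection{Product Channels}

\begin{corollary}
\label{cor:n}
Let $n\ge1$, $t\in[0,1]$, and $\delta_n=\frac1n\ln\bigl(2(1+n\ln|\cX|)^2\bigr)$. Every code of length $n$ with $\varepsilon<1$ satisfies
\begin{equation}
\label{eq:upper-n}
tr_1+r_2\le c_Z(t)+\frac1n\ln\frac1{1-\varepsilon},
\end{equation}
and some zero-error code of length $n$ satisfies
\begin{equation}
\label{eq:lower-n}
tr_1+r_2\ge c_Z(t)-\delta_n .
\end{equation}
Both statements also hold with $r_1+tr_2$ and $c_Y$ in place of $tr_1+r_2$ and $c_Z$.
\end{corollary}

\begin{IEEEproof}
A code of length $n$ is a single-use code for the product channel. Its graph is simple, has no isolated vertices, and has $|\cX|^n$ edges. The degree of an output word is the product of the degrees of its letters, so the $t$-th powers of the degrees on $\cZ^n$ sum to $e^{nc_Z(t)}$. Apply Lemmas~\ref{lem:upper} and~\ref{lem:lower} and take logarithms. For the last statement, exchange the receivers.
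\end{IEEEproof}

\section{Derivation of the Capacity Region}
\label{sec:derivation}

Everything needed about codes is now contained in Corollary~\ref{cor:n} and time sharing.

\subsection{Achievability and Converse}

\begin{lemma}[Achievability]
\label{lem:ach}
$\tilde{\cC}(\cB)\subseteq\CZE(\cB)$.
\end{lemma}

\begin{IEEEproof}
Fix $t\in(0,1)$. For each $n$, take a zero-error code satisfying \eqref{eq:lower-n}, and let $r_1,r_2$ be its rates. Put $h=\sqrt{\delta_n}$. Then $h\to0$, so $t\pm h\in[0,1]$ for large $n$. The same code satisfies \eqref{eq:upper-n} with $\varepsilon=0$ at the weights $t+h$ and $t-h$. Subtracting \eqref{eq:lower-n} from these two inequalities and dividing by $h$ gives
\begin{equation}
\label{eq:squeeze}
\frac{c_Z(t)-c_Z(t-h)}{h}-h\;\le\;r_1\;\le\;\frac{c_Z(t+h)-c_Z(t)}{h}+h .
\end{equation}
Hence $r_1\to c_Z'(t)$. By \eqref{eq:upper-n} and \eqref{eq:lower-n} at the weight $t$, we also have $tr_1+r_2\to c_Z(t)$. Thus $(r_1,r_2)\to\gamma_Z(t)$, and $\gamma_Z(t)\in\CZE(\cB)$.

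Since $\CZE(\cB)$ is closed, it contains the whole arc $A$--$B$, and by symmetry the arc $C$--$D$. Time sharing gives the segment $B$--$C$. The segments $A'$--$A$ and $D$--$D'$ are dominated by $A$ and $D$, respectively. Therefore $\CZE(\cB)$ contains $\Gamma$ and every nonnegative pair below it.
\end{IEEEproof}

\begin{lemma}[Converse]
\label{lem:conv}
$\cC(\cB)\subseteq\cH(\cB)\subseteq\tilde{\cC}(\cB)$.
\end{lemma}

\begin{IEEEproof}
Letting $n\to\infty$ in \eqref{eq:upper-n} and its symmetric version shows that every achievable pair lies in the closed set $\cH(\cB)$. This is the first inclusion.

For the second, note that every point of $\Gamma$ satisfies one of the inequalities \eqref{eq:halfplanes} with equality. On the arcs this is immediate from \eqref{eq:arcs}. The straight pieces lie on the lines $R_2=c_Z(0)$, $R_1+R_2=c_Z(1)=c_Y(1)$, and $R_1=c_Y(0)$.

Let $R\in\cH(\cB)$. The inequalities at $t=0$ and $R\ge0$ give $-\ln|\cZ|\le R_1-R_2\le\ln|\cY|$. Along $\Gamma$, the difference of the two coordinates varies continuously from $-\ln|\cZ|$ to $\ln|\cY|$. Hence $R=P+(\lambda,\lambda)$ for some $P\in\Gamma$ and some real $\lambda$. Applying to $R$ an inequality that is tight at $P$ gives $(1+t)\lambda\le0$ for some $t\in[0,1]$. So $R\le P$, and $R\in\tilde{\cC}(\cB)$.
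\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:ach} and~\ref{lem:conv} give
\begin{equation*}
\tilde{\cC}(\cB)\subseteq\CZE(\cB)\subseteq\cC(\cB)\subseteq\cH(\cB)\subseteq\tilde{\cC}(\cB),
\end{equation*}
so the four regions coincide.
\end{IEEEproof}

\subsection{Consequences of the Proof}

The following observations are not used above.

\begin{remark}[The Five Pieces Form the Boundary]
Each point of $\Gamma$ belongs to $\cH(\cB)$ and lies on one of its bounding lines, so it is a boundary point. Any other point of $\cH(\cB)$ has $\lambda<0$ in the proof of Lemma~\ref{lem:conv}, and is therefore interior unless it lies on a coordinate axis. Thus the boundary consists of $\Gamma$ and the two segments joining the origin to $A'$ and $D'$.
\end{remark}

\begin{remark}[Strong Converse and Finite Blocklength]
The converse in \cite{qcp} is argued for contractions, that is, for zero-error codes, whereas Lemma~\ref{lem:upper} allows any error probability. If the rates of a code of length $n$ violate an inequality in \eqref{eq:halfplanes} by $\eta>0$, then Corollary~\ref{cor:n} gives $1-\varepsilon\le e^{-n\eta}$. In the other direction, for each weight $t$ and every $n$, some zero-error code comes within $\delta_n=(2\ln n+O(1))/n$ of the optimal weighted sum rate.
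\end{remark}

\begin{remark}[Relation to the Marton--Pinsker Region]
\label{rem:MP}
Let $\mathcal{M}$ be the set of nonnegative pairs that satisfy \eqref{eq:MP} for some input distribution. For such a pair and $t\in[0,1]$, the bound $H(Y|Z=z)\le\ln d_z$ and Jensen's inequality give
\begin{equation*}
tR_1+R_2\le H(Z)+tH(Y|Z)\le\sum_{z:\,P_Z(z)>0}P_Z(z)\ln\frac{d_z^t}{P_Z(z)}\le c_Z(t).
\end{equation*}
Together with the symmetric bound, this shows that $\mathcal{M}\subseteq\cH(\cB)$. Conversely, the distribution $P_X(x)\propto d_{z(x)}^{\,t-1}$ has $(H(Y|Z),H(Z))=\gamma_Z(t)$, and the arc $\gamma_Y$ is obtained symmetrically. At $t=1$ both distributions are uniform, so the whole segment $B$--$C$ satisfies \eqref{eq:MP} for the uniform input. Hence $\tilde{\cC}(\cB)\subseteq\mathcal{M}$. By the second inclusion of Lemma~\ref{lem:conv}, $\mathcal{M}=\tilde{\cC}(\cB)$.

This calculation, preceded by a proof of the Marton--Pinsker theorem, is the alternative route mentioned in the introduction. Our proof needs neither of its two parts. Read in the opposite direction, the calculation derives the Marton--Pinsker theorem from Theorem~\ref{thm:main}, again without typical sequences.
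\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have proved the degree-sequence formula for the private-message capacity region of the two-receiver det-BC from two single-use estimates. A count shows that $M_1^tM_2$ cannot exceed $\sum_zd_z^t$ for a zero-error code, and sorting with one random labeling attains this bound up to a polylogarithmic factor. The factor costs no rate over many channel uses, and differentiation in $t$ recovers the boundary. Neither estimate depends on how the edges are arranged, which explains why only the degrees enter the answer. The codes are deterministic, but their labelings are shown to exist rather than given explicitly, and common messages are not treated here.

\end{document}
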